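# Minimizing Configurations at Full Bandwidth: A Near-Quadratic Approximation Gap in Circuit Switches and an Exponential Gap in Hybrid Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coflow schedulers for hybrid circuit/packet switches try to use all available bandwidth with few circuit configurations. We ask how many configurations a polynomial-time scheduler needs when the best full-bandwidth schedule uses $k$.

Without a packet switch, we achieve $O(k^2\log 2\rho)$ configurations for every integer demand matrix with maximum port load $\rho$. When all port loads are equal, the task is minimum Birkhoff–von Neumann decomposition, and we achieve $O(k^2+k\log\rho)$. The exponent 2 is optimal unless P = NP: for every large fixed $k$, it is NP-hard to distinguish $k$ from $\Omega(k^2/\log^3k)$, even with equal loads and $\log\rho=O(\log^2k)$.

A packet switch of any fixed positive rational rate makes the gap exponential. For every fixed $k\ge6$, it is then NP-hard to distinguish $k$ configurations from $2^{k-3}$, again with equal loads. For equal loads and fixed $k$, we achieve $k^{(k+3)/2}$ in polynomial time. Both lower bounds extend to the additive overhead in coflow completion time for a suitably small reconfiguration delay.

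## I. Introduction

A stage of a data-parallel job ends only when all of its flows have been delivered. Such a set of flows is a *coflow* [2], and its coflow completion time (CCT) is the time at which the last flow finishes. A hybrid-switched data center network serves a coflow with two devices. An optical circuit switch (OCS) is fast, but it connects the ports by one matching at a time and pauses whenever the matching changes. An electrical packet switch (EPS) is slow, but has neither restriction.

The usual schedulers are based on the Birkhoff–von Neumann (BvN) decomposition. Solstice [3] pads the demand until all port loads are equal, removes weighted permutation matrices, and leaves the remainder to the EPS. Reco-Sin [4] rounds the demand first and is a 2-approximation for the CCT of an OCS alone. Wang, Shen and Tian [1] combine these steps with a final transfer of traffic that makes both switches finish together. They state an $O(\tau)$ guarantee, where $\tau$ is the maximum number of flows at a port. Other algorithms maximize the traffic served in a time window [5], [6].

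The goal set out in [1] is to keep both switches busy while reconfiguring rarely. Without the EPS, this is the classical problem of finding a BvN decomposition with few terms [7]. Dufossé and Uçar [8] proved it NP-hard. Kulkarni, Lee and Singh [9] proved hardness for a constant number of terms. They also gave a logarithmic approximation using sub-permutation matrices, a relaxation that does not preserve the total duration. Valls et al. [10] bounded the number of terms in an approximate decomposition, but their bound depends on the number of ports rather than on the optimum.

The related problem of decomposing an acyclic flow into few paths is APX-hard [11]. Power-of-two methods for it give an exponential ratio [12], need negative weights [13], or give ratios that depend on width parameters of the graph [14].

These results leave open how well configurations can be minimized, and whether the EPS changes the answer. Let $k$ be the optimal number of configurations at full bandwidth. Our contributions are as follows.

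- **Without an EPS, the gap is nearly quadratic.** For integer demands with maximum load $\rho$, we find $O(k^2\log2\rho)$ configurations in polynomial time, and $O(k^2+k\log\rho)$ when the loads are equal (Theorem 1). For large fixed $k$, distinguishing $k$ from $\Omega(k^2/\log^3k)$ is NP-hard (Theorem 4). The two bounds match within $O(\log^3k)$ for equal loads with $\rho\le2^k$.
- **With an EPS, the gap is exponential.** For any fixed positive rational packet rate and fixed $k\ge6$, distinguishing $k$ from $2^{k-3}$ is NP-hard, even for equal loads (Theorem 3). For equal loads and fixed $k$, we find $k^{(k+3)/2}$ configurations in polynomial time (Theorem 2).
- **Both lower bounds apply to the CCT.** In the model of [1], with idle circuits allowed and a small delay, they hold for the time spent above the bandwidth bound (Theorem 5). They do not exclude a constant ratio for the total CCT.

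Section II gives the model, Section III the algorithms, and Section IV the guarantees and lower bounds. Section V concludes.

## II. Model and Problem Formulation

### A. System Model

We use the all-stop model of [1], with $N$ ingress and $N$ egress ports and the circuit rate scaled to 1. The main notation is listed below.

| Symbol | Definition |
|---|---|
| $D$ | Nonzero, nonnegative $N\times N$ demand matrix |
| $r_p$ | Rational packet rate; $r_p=0$ means that there is no EPS |
| $\delta$ | Reconfiguration delay |
| $\rho(X)$ | Largest row or column sum of $X$; $\rho=\rho(D)$ |
| $P_l,\ t_l$ | The $l$-th configuration (a permutation matrix) and its duration |
| $E$ | Nonnegative matrix of traffic sent to the EPS |

A *line* is a row or a column. A nonnegative matrix is *balanced* if all its line sums are equal. We write $X(e)$ for the entry of $X$ in position $e$. Matrix inequalities are entrywise, and logarithms have base 2.

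A schedule with $L$ configurations must satisfy
$$E+\sum_{l=1}^L t_lP_l\ge D. \tag{1}$$
Its CCT is the least $T$ such that
$$\sum_{l=1}^L t_l+L\delta\le T,\qquad \rho(E)\le r_pT. \tag{2}$$

### B. Problem Formulation

By (1) and (2), every schedule has $T\ge T_0$, where $T_0=\rho/(1+r_p)$. A schedule runs at *full bandwidth* if $\sum_lt_l\le T_0$ and $\rho(E)\le r_pT_0$. Its CCT is then at most $T_0+L\delta$.

*Problem Definition.* Given $D$ and $r_p$, find a full-bandwidth schedule with the fewest configurations. We denote this minimum by $\beta(D)$.

If $D$ is balanced, comparing line sums shows that a full-bandwidth schedule satisfies (1) with equality. Such schedules therefore correspond to families with
$$\sum_lt_lP_l\le D,\qquad \sum_lt_l=T_0. \tag{3}$$
For $r_p=0$, these are exactly the BvN decompositions of $D$.

The *overhead* of an arbitrary schedule is $(T-T_0)/\delta$. We write $T^*$ and $H^*$ for the optimal CCT and overhead.

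## III. The Algorithms

### A. Birkhoff–von Neumann Decomposition

We use three standard facts, all constructive [19].

1. A balanced $n\times n$ matrix is a nonnegative combination of at most $n^2$ permutation matrices.
2. A balanced integer matrix with line sum $d$ is a sum of $d$ permutation matrices.
3. If a real matrix satisfies integer entry bounds and has prescribed integer line sums, then an integer matrix does too. One can be found by maximum flow.

Let $Z$ be balanced with line sum $z>0$, and let $u>0$. Put $d=\lfloor z/u\rfloor$. By the third fact, we can round each entry of $dZ/z$ up or down while keeping all line sums equal to $d$. Let $Y=\operatorname{Round}(Z,u)$ be $u$ times the result, and set $\operatorname{Round}(0,u)=0$.

Scaling and rounding each change an entry by less than $u$. Hence $Y$ vanishes wherever $Z$ does, and
$$|Z(e)-Y(e)|\le2u,\qquad 0\le\rho(Z)-\rho(Y)<u. \tag{4}$$
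Moreover, $Y$ consists of at most $z/u$ configurations of duration $u$.

### B. Algorithm for a Circuit Switch

Algorithm 1 takes an integer matrix $D$ and an integer budget $R\ge\rho$ for the total duration. It has three operations. Like [12]–[14], it uses durations that are powers of two. Here all scales are planned together, so that finer scales can absorb the rounding errors of coarser ones.

*1) Stuffing.* For a possibly rectangular matrix $X\ge0$ with $\rho(X)\le R$, we use the standard doubling
$$\operatorname{St}(X,R)=\begin{pmatrix}X&\operatorname{diag}(R\mathbf 1-X\mathbf 1)\\ \operatorname{diag}(R\mathbf 1-X^{\mathsf T}\mathbf 1)&X^{\mathsf T}\end{pmatrix}.$$
This square matrix is balanced with line sum $R$, and it is linear in $(X,R)$.

Put $A=\operatorname{St}(D,R)$. A decomposition of $A$ gives a schedule for $D$: restrict each permutation to the upper left block and complete it to a permutation of $N$ ports. In particular, $4N^2$ configurations always suffice.

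*2) Layering.* Let $J=\lfloor\log R\rfloor$. For a trial value $\kappa$, the linear program $\mathrm{LP}(\kappa)$ has as variables balanced matrices $X_0,\dots,X_J$, called *layers*, and numbers $F_1,\dots,F_J\ge0$. It minimizes $\Lambda=\sum_{j=1}^JF_j/2^j$ subject to
$$\sum_{j=0}^JX_j=A,\qquad \rho(X_j)\le\kappa2^{j+1}, \tag{5}$$
$$X_j(e)=0\qquad\text{if } j\ge1\text{ and }A(e)\le2^{j-1}, \tag{6}$$
$$X_j(e)\ge2^{j-1}\left(1-\frac{F_j}{A(e)}\right)\qquad\text{if } j\ge1\text{ and }A(e)>0. \tag{7}$$
Constraint (6) keeps coarse layers away from small entries. Constraint (7) gives layer $j$ a reserve on every entry well above $F_j$.

*3) Carrying.* The *parent* of layer $j$ is the largest $p$ with $3\le p<j$ and $F_p\le2^{j-2}$, if such a $p$ exists. Layers with the same parent are rounded together, and the signed error is added to the parent.

> **Algorithm 1: Scheduling in a Circuit Switch**
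>
> 1. Set $A\leftarrow\operatorname{St}(D,R)$.
> 2. Solve $\mathrm{LP}(\kappa)$ for $\kappa=1,\dots,4N^2$. Keep the feasible solution with least $\kappa(1+J+\Lambda)$.
> 3. For $p=J,J-1,\dots,3$:
>    - Let $Z$ be the sum of the current layers with parent $p$, and delete those layers.
>    - Set $Y_p\leftarrow\operatorname{Round}(Z,2^{p-3})$ and $X_p\leftarrow X_p+Z-Y_p$.
>    - Output $Y_p$ as configurations of duration $2^{p-3}$.
> 4. Output the sum of the remaining layers as configurations of duration 1.

### C. Algorithm for a Hybrid Switch

With an EPS, the matrix to be decomposed is unknown, since only its upper bound $D$ is given. Algorithm 2 guesses the optimal durations and replaces them by small integer vectors that respect the order of their subset sums. This replacement is in the spirit of Frank and Tardos [15]. We write $a(S)=\sum_{i\in S}a_i$.

> **Algorithm 2: Scheduling in a Hybrid Switch** (input: balanced $D$, rate $r_p$, integer $k$)
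>
> 1. Solve every nonsingular system of $k$ equations $\alpha(S)=d$, where $S\subseteq[k]$ and $d$ is $0$, $T_0$ or an entry of $D$. For each solution with $\alpha\ge0$ and $\alpha([k])=T_0$, perform steps 2–4.
> 2. Form the cone $\mathcal C=\{a\ge0: a(S)\le a(S')\text{ whenever }\alpha(S)\le\alpha(S')\}$. Write $\alpha=\sum_j\gamma_ja^j$, with $\gamma_j>0$, using at most $k$ primitive integer vectors on extreme rays of $\mathcal C$.
> 3. For each entry $e$, choose $S_e$ to maximize $\alpha(S_e)$ subject to $\alpha(S_e)\le D(e)$.
> 4. For each $j$, seek a balanced integer matrix $Y^j$ with line sum $a^j([k])$ and $Y^j(e)\le a^j(S_e)$. If all exist, output each $Y^j$ as configurations of duration $\gamma_j$, and stop.

*Example.* For $\alpha=(7,3)$, the cone is $a_1\ge a_2\ge0$, and $\alpha=4(1,0)+3(1,1)$. An entry of size 5 receives capacities 0 and 1 in the two flow problems. If both problems are feasible, the output has durations $4,3,3$.

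## IV. Theoretical Analysis

### A. Performance Guarantees

**Lemma 1.** *Suppose $D\le\sum_{i=1}^k\alpha_iP_i$ with $\alpha_i\ge0$ and $\sum_i\alpha_i\le R$. Then $\mathrm{LP}(k)$ has a solution with $\Lambda\le2kJ$. If $D$ is balanced and $R=\rho$, it has one with $\Lambda\le4k$.*

*Proof.* Lengthen one configuration so that $\sum_i\alpha_i=R$. Write $D=\sum_iC_i$ with $0\le C_i\le\alpha_iP_i$. Then $A=\sum_iA_i$, where $A_i=\operatorname{St}(C_i,\alpha_i)$. After permuting rows and columns, $A_i$ is block diagonal with blocks
$$\begin{pmatrix}c&\alpha_i-c\\ \alpha_i-c&c\end{pmatrix},\qquad 0\le c\le\alpha_i/2 .$$

For $0\le x\le\alpha_i$, define $G_i(x)$ by replacing $c$ with $\min(c,x/2)$ and $\alpha_i-c$ with $x-\min(c,x/2)$ in each block. For $x>\alpha_i$, put $G_i(x)=A_i$. The matrix $G_i(x)$ is balanced with line sum $\min(x,\alpha_i)$. Each entry grows at a rate between $1/2$ and $1$ until it reaches its final value $b$. It therefore grows throughout $[0,b]$ and is constant from $x=2b$ onward.

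Let $G=\sum_iG_i$. Set $X_0=G(2)$ and, for $j\ge1$,
$$X_j=G(2^{j+1})-G(2^j),\qquad F_j=\max_e\sum_{i:\,A_i(e)<2^{j+1}}A_i(e).$$
The line sums satisfy (5), and the layers add up to $A$ because $2^{J+1}>R$. If $A(e)\le2^{j-1}$, entry $e$ has stopped growing by $x=2^j$, which gives (6).

Constraint (7) is trivial if $A(e)\le F_j$. Otherwise $A_i(e)\ge2^{j+1}$ for some $i$, and this term alone contributes at least $2^{j-1}$ to $X_j(e)$.

Since $F_j\le k2^{j+1}$, we have $\Lambda\le2kJ$. If $D$ is balanced and $R=\rho$, then $C_i=\alpha_iP_i$, so every entry of $A_i$ is $0$ or $\alpha_i$. In that case
$$\Lambda\le\sum_i\alpha_i\sum_{j\ge1:\,2^{j+1}>\alpha_i}2^{-j}\le4k. \qquad\blacksquare$$

**Lemma 2.** *From any feasible solution of $\mathrm{LP}(\kappa)$, steps 3 and 4 of Algorithm 1 produce an exact decomposition of $A$ with $O(\kappa(1+J+\Lambda))$ terms.*

*Proof.* The current layers and the matrices already output always sum to $A$. We show that each current layer $j$ remains nonnegative and balanced, satisfies (6), and has line sum at most $(\kappa+1)2^{j+1}$.

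At the start of iteration $p$, layer $p$ still has its LP value. Suppose $Z(e)>0$. Then some child $j>p$ is positive at $e$, so $A(e)>2^{j-1}\ge2F_p$. By (7), $X_p(e)\ge2^{p-2}$. By (4), this entry changes by at most $2^{p-2}$, so it stays nonnegative.

Entries with $Z(e)=0$ do not change, so (6) is preserved. The line sum of $X_p$ grows by less than $2^{p-3}$. This proves the invariant.

Now let $j$ be the largest child of $p$. Summing a geometric series gives $\rho(Z)=O(\kappa2^j)$, so iteration $p$ outputs $O(\kappa2^{j-p})$ terms. Either $j=p+1$, or the maximality of the parent gives $F_{p+1}>2^{j-2}$. In both cases,
$$2^{j-p}\le2+8F_{p+1}/2^{p+1}.$$
Summing over $p$ gives the claimed bound for step 3.

The matrix in step 4 is nonnegative and balanced. It is integral because $A$ and all $Y_p$ are. A layer $j$ without a parent has $j\le3$ or $2^j<4F_3\le32\Lambda$. Hence this matrix has line sum $O(\kappa(1+\Lambda))$, which bounds the number of its terms. ∎

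**Theorem 1.** *Let $r_p=0$, let $D$ be an integer matrix, and let $R\ge\rho$ be an integer. Let $k$ be the fewest configurations in a schedule of total duration at most $R$. Algorithm 1 runs in polynomial time and returns a schedule of total duration $R$ with $O(k^2\log2R)$ configurations. If $D$ is balanced and $R=\rho$, it returns a BvN decomposition with $O(k^2+k\log\rho)$ terms.*

*Proof.* Since $k\le4N^2$, step 2 tries $\kappa=k$. The bounds follow from Lemmas 1 and 2. The algorithm solves polynomially many linear programs, flow problems and matching problems, each of polynomial size. ∎

**Theorem 2.** *Fix $k$. For rational $r_p\ge0$ and balanced rational $D$ with $\beta(D)\le k$, Algorithm 2 finds a full-bandwidth schedule with at most $k^{(k+3)/2}$ configurations in polynomial time.*

*Proof.* There are at most $(2^k(N^2+2))^k$ systems in step 1. The cone $\mathcal C$ is pointed and contains $\alpha$, so Carathéodory's theorem gives the representation in step 2. For fixed $k$, it can be found by enumeration.

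The inequalities defining $\mathcal C$ have coefficients in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, the entries of each $a^j$ are at most $k^{(k-1)/2}$. Any output therefore has $\sum_ja^j([k])\le k^{(k+3)/2}$ configurations. It satisfies (3), because its total duration is $\alpha([k])=T_0$ and
$$\sum_j\gamma_jY^j(e)\le\alpha(S_e)\le D(e).$$

It remains to show that some candidate succeeds. Fix permutations $P_1,\dots,P_k$ for which (3) is feasible, allowing zero durations. A vertex $\alpha$ of the polytope of feasible durations appears in step 1. For $U_e=\{i:P_i(e)=1\}$, the choice of $S_e$ gives $\alpha(U_e)\le\alpha(S_e)$. Hence $a^j(U_e)\le a^j(S_e)$, and $\sum_ia^j_iP_i$ is a feasible choice of $Y^j$. ∎

### B. Tools for the Lower Bounds

The lower bounds use flow networks that act as sieves. In a yes-instance, a long configuration can pass through the sieve. In a no-instance, only short ones can. The main step builds a new sieve from two existing ones.

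An instance of $\mathrm{Transversal}(q)$ consists of disjoint groups of at least two labels each, together with a family of $q$-element sets of labels called *tests*. A transversal selects one label from each group. In a yes-instance, some transversal meets every test in at most one label. In a no-instance, every transversal contains an entire test.

**Lemma 3.** *For every fixed $q\ge2$, it is NP-hard to distinguish these two cases.*

*Proof.* This is the standard disagreement form of Label Cover (compare [18]). A Label Cover instance is a simple bipartite graph with a map $\pi_{uv}$ from left labels to right labels on each edge $uv$. An edge is satisfied if $\pi_{uv}$ sends the label of $u$ to that of $v$. By the PCP and parallel repetition theorems [16], [17], there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies a $1/q$ fraction of the edges.

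Make one group for each left vertex. Make $\{(u_1,a_1),\dots,(u_q,a_q)\}$ a test whenever the $u_i$ are distinct neighbors of some $v$ and the values $\pi_{u_iv}(a_i)$ are distinct. A satisfying labeling meets each test at most once.

Conversely, if a transversal contains no test, each right vertex sees fewer than $q$ projected values. Giving it the most frequent value satisfies more than a $1/q$ fraction of the edges. ∎

For the rest of this subsection, fix an integer $K\ge2$ and a finite set $\Omega$ of *tokens*, with positive integer weights summing to $\rho$. Also fix a subset $\Omega_0$ of $\Delta\ge0$ tokens of weight 1. Tokens represent the terms of an intended decomposition, and those in $\Omega_0$ will go to the EPS.

**Networks.** A *network* is a loopless directed multigraph with positive integer arc masses $f$. Each vertex is a source (no entering arcs), a sink (no leaving arcs), or an inner vertex at which mass is conserved. The mass entering or leaving any vertex is at most $\rho$.

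A *route* is a possibly empty set of arcs with at most one arc entering and at most one leaving each vertex, and equally many of each at inner vertices. Thus a route may consist of several disjoint paths and cycles.

**Realizations.** A *realization* assigns to each arc a set of tokens whose weight equals its mass. At each vertex, the entering sets are disjoint, and so are the leaving sets. At an inner vertex, the two unions agree. Equivalently, every token has a route, and the weighted routes sum to $f$.

**Packings.** An *admissible packing* is a list of fewer than $K$ positively weighted routes whose sum is at most $f$, and which leaves unused mass at most $\Delta+1$ in total on the arcs leaving any one vertex.

**Pipes.** A *pipe of width $w$* is a network with one source and one sink, in which the source emits mass $w$.

- It *passes* a token set $X$ if it has a realization in which the source emits $X$. By conservation, the sink then receives $X$.
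- It has *mesh* $\theta$ if, in every admissible packing, every route leaving the source has weight at most $\theta$.

A single arc of mass $w$ passes every set of weight $w$ and has mesh $w$. We connect two vertices by a pipe by identifying them with its source and sink. An admissible packing restricts to an admissible packing of any pipe attached in this way. Consequently, pipes placed in parallel have mesh $\theta$ if each does. They also pass disjoint unions of sets passed by the individual pipes.

**Lemma 4.** *From a pipe $\Pi$, one can construct in polynomial time a balanced integer matrix $D$ with line sum $\rho$ such that the following hold.*

*(a) If $\Pi$ has a realization, then $D$ has a BvN decomposition with one term for each token, whose duration is the token's weight.*

*(b) Suppose $\Pi$ has mesh $\theta>1$ and width at least $K\theta+\Delta$. Then every family with $\sum_lt_lP_l\le D$ and $\sum_lt_l\ge\rho-\Delta-1$ has at least $K$ terms.*

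*Proof.* Subdivide every arc, so that no arcs are parallel. Form a matrix $W$ with a row for each non-sink and a column for each non-source. Put $W(u,v)=f(u,v)$ for each arc. For each inner vertex $v$, let $W(v,v)$ be $\rho$ minus the mass through $v$. All other entries are zero. Let $D=\operatorname{St}(W,\rho)$.

(a) The route of a token, together with the positions $(v,v)$ of the inner vertices it avoids, forms a partial permutation matrix $M$. These matrices, weighted by their tokens, sum to $W$. Each $\operatorname{St}(M,1)$ is a permutation matrix, and by linearity their weighted sum is $D$.

(b) The row and column of an inner vertex already sum to $\rho$ in $W$. A permutation supported on $D$ therefore matches both inside $W$. It uses either $(v,v)$, or one entering and one leaving arc of $v$. Hence it defines a route.

Every row of $D-\sum_lt_lP_l$ has sum at most $\Delta+1$. If there are fewer than $K$ terms, the routes form an admissible packing. The width of $\Pi$ is then at most $(K-1)\theta+\Delta+1<K\theta+\Delta$, a contradiction. ∎

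**Lemma 5.** *Let $I$ be an instance of $\mathrm{Transversal}(q)$, and let $\Phi,\Psi$ be pipes of width $w$. Let $M_1,\dots,M_n,S_0,S_1$ be pairwise disjoint token sets of weight $w$, called helpers, with every $M_i$ disjoint from $\Omega_0$. In time polynomial in $n$, $\Delta$ and the sizes of $I,\Phi,\Psi$, one can construct a pipe $\Pi$ of width $w$ with the following properties.*

*(a) Suppose $I$ is a yes-instance, $\Phi$ passes every helper, and $\Psi$ passes $S_0$ and $S_1$. Then $\Pi$ passes every set $X$ of weight $w$ that is disjoint from the helpers.*

*(b) Suppose $I$ is a no-instance, $\Phi$ has mesh $\theta$, and $\Psi$ has mesh $\theta'$, where $1\le\theta'\le\theta$ and*
$$\frac wq+\frac{K\theta'}{n}\le\theta. \tag{8}$$
*Then $\Pi$ has mesh $\theta$.*

The gain is that $X$ may be a single token, even if $\Phi$ passes only sets of smaller tokens.

*Proof.* We first build a network $\mathcal N$ with many sources and sinks.

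*Track.* For each group, take a binary tree of *forks* that branches into one arc per label, followed by a binary tree of *joins* that merges these arcs. Call the arc of a label its *wire*. Connect these pieces in series by arcs, from a start vertex to an end vertex. Paths from start to end correspond to transversals.

For each test $\{\ell_1,\dots,\ell_q\}$ and each $(i,j)\in[n]\times[q]$, insert a vertex in the wire of $\ell_j$. Call it *probe $(i,j)$* of that test. Finally, subdivide every arc by a vertex called a *valve*. All track arcs have mass $w$.

*Side connections.* Every fork and every valve receives an arc of mass $w$ from a new source. Every join and every valve is connected to a new sink by a copy of $\Phi$.

*Tests.* Add the following separately for each test.

- For each $j\in[q]$, add a source $\sigma_j$ with an arc of mass $w$ to each probe $(i,j)$, $i\in[n]$. Give $\sigma_j$ a further $\Delta$ arcs of mass 1 to new sinks.
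- For each $i\in[n]$, add a path through new vertices $c_{i,1},\dots,c_{i,q}$ to a new sink, with arcs of mass $w$.
- Connect probe $(i,j)$ to $c_{i,j}$ by a copy of $\Phi$.
- For $j\ge2$, connect $c_{i,j}$ to a new sink by a copy of $\Psi$.

Mass is conserved at all inner vertices. Each new vertex carries at most $\max(2w,nw+\Delta)$, which is at most $\rho$ by the disjointness assumptions.

*Closing the network.* Take a second copy of $\mathcal N$ with all arcs reversed. Identify each source and sink of $\mathcal N$, except the start vertex, with its copy. The result is a pipe $\Pi$ of width $w$, leading from the start vertex to its copy.

A realization of $\mathcal N$ extends to $\Pi$ by placing the same sets on the reversed arcs. An admissible packing of $\Pi$ restricts to one of $\mathcal N$. It therefore suffices to work in $\mathcal N$.

*Proof of (a).* Choose a transversal that meets each test at most once, and send $X$ along its path. All other track arcs will carry helpers. We specify the sets at each vertex.

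- At a fork, the new source supplies $S_0$. The entering track arc carries $X$ if the fork is on the path, and $S_1$ otherwise. The two sets leave on different branches.
- At a join, $S_0$ arrives on one branch and leaves through $\Phi$. The other arriving set continues along the track. It is $X$ if the join is on the path, and $S_1$ otherwise.
- The source $\sigma_j$ sends $M_i$ to probe $(i,j)$ and the tokens of $\Omega_0$ along its unit arcs.
- At a probe $(i,j)$ on the path, $X$ continues and $M_i$ leaves through $\Phi$. At a probe off the path, $S_{j\bmod2}$ arrives on the track and leaves through $\Phi$, while $M_i$ continues along the track.
- Valves reconcile these choices. If the two track arcs of a valve carry different helpers, the new source supplies the leaving one and $\Phi$ removes the entering one. If they carry the same set, the source supplies some other helper, which leaves through $\Phi$.

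It remains to treat the paths $c_{i,1},\dots,c_{i,q}$. Let the path arc leaving $c_{i,j}$ carry $M_i$ if one of $\ell_1,\dots,\ell_j$ is selected, and $S_{j\bmod2}$ otherwise. This is consistent at $c_{i,1}$.

Since at most one label of the test is selected, for $j\ge2$ the vertex $c_{i,j}$ receives two different helpers. One is the helper prescribed for its leaving path arc. The other is $S_0$ or $S_1$, and it leaves through $\Psi$. This completes the realization.

*Proof of (b).* Consider an admissible packing, and suppose a route of weight $\alpha>\theta$ leaves the start vertex. It cannot enter a copy of $\Phi$, so it follows the track to the end. The corresponding transversal contains a test. Fix that test. The route visits all of its probes.

Let $g$ be obtained from $f$ by subtracting all weighted routes of weight greater than $\theta'$. Then $g\ge0$, and $g$ is conserved at inner vertices. Its total on the arcs leaving $\sigma_j$ is at most
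$$\Delta+1+(K-1)\theta'\le\Delta+K\theta'.$$
No route of weight greater than $\theta'$ fits on a unit arc, so the unit arcs account for exactly $\Delta$ of this total. Writing $g_{ij}$ for the value of $g$ on the arc from $\sigma_j$ to probe $(i,j)$, we get
$$\sum_{i=1}^ng_{ij}\le K\theta'. \tag{9}$$

Now fix $i$. Consider the region consisting of the probes $(i,j)$, their copies of $\Phi$, and the vertices $c_{i,j}$, for all $j\in[q]$. All its vertices are inner. It is entered only by $q$ track arcs and by $q$ arcs from the sources $\sigma_j$.

On each entering track arc, $g\le w-\alpha$. From the region, $g$ sends exactly $w$ into each of the $q-1$ copies of $\Psi$, since these have mesh $\theta'$. Conservation gives
$$(q-1)w\le q(w-\alpha)+\sum_{j=1}^qg_{ij}.$$
Summing over $i$ and using (9), we obtain $n(q\alpha-w)\le qK\theta'$. By (8), this implies $\alpha\le\theta$, a contradiction. ∎

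### C. Hybrid-Switched and Circuit-Switched Lower Bounds

With an EPS, tiny tokens cost no configurations. The pipe $\Psi$ can then be extremely fine, and each additional circuit token doubles the gap.

**Theorem 3.** *Fix a rational $r_p>0$ and an integer $k\ge6$. For balanced integer matrices $D$, it is NP-hard to distinguish $\beta(D)\le k$ from $\beta(D)\ge2^{k-3}$.*

*Proof.* Put $h=k-3$, $K=2^h$ and $\theta=q=2K$. Choose an integer $\rho$ such that $\Delta=r_p\rho/(1+r_p)$ is an integer and
$$\Delta\ge2^{h+2}\theta,\qquad \rho-\Delta>2^{h+1}\theta.$$
Besides the $\Delta$ unit tokens of $\Omega_0$, take tokens $x_{-1},x_0,x_1,\dots,x_h$ of weights $\theta,\theta,2\theta,\dots,2^h\theta$. Add one further token to bring the total weight to $\rho$. Exactly $k$ tokens lie outside $\Omega_0$.

Take an instance of $\mathrm{Transversal}(q)$. Let $\Pi_{-1}$ and $\Pi_0$ be single arcs of mass $\theta$. For $j=1,\dots,h$, construct $\Pi_j$ by Lemma 5, with $w=2^j\theta$, $n=1$ and the following data:

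- $\Phi$ consists of $\Pi_{-1},\Pi_0,\dots,\Pi_{j-1}$ in parallel;
- $\Psi$ consists of $w$ parallel unit arcs;
- $M_1=\{x_{-1},\dots,x_{j-1}\}$;
- $S_0,S_1$ are disjoint sets of $w$ tokens from $\Omega_0$, not used as helpers for any other $j$.

The bound on $\Delta$ provides enough unit tokens. Place $\Pi_h$ in parallel with $\Delta$ unit arcs, and let $D$ be the matrix of this pipe from Lemma 4. All parameters and the recursion depth are constants, so the reduction takes polynomial time.

In a yes-instance, we show by induction that $\Pi_j$ passes every set of weight $2^j\theta$ that avoids its own helpers. Indeed, $\Phi$ passes $M_1$ by sending each $x_i$ through $\Pi_i$. It passes $S_0$ and $S_1$ by dividing their unit tokens among its components. Clearly $\Psi$ passes $S_0$ and $S_1$, so Lemma 5(a) applies.

The final pipe therefore passes $\{x_h\}\cup\Omega_0$. Apply Lemma 4(a), and give the terms belonging to $\Omega_0$ to the EPS. The remaining $k$ terms have total duration $\rho-\Delta=T_0$. Hence $\beta(D)\le k$.

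In a no-instance, $\Psi$ has mesh 1, and (8) holds because $w/q\le\theta/2$ and $K=\theta/2$. By induction, every $\Pi_j$ has mesh $\theta$. The final pipe has mesh $\theta$ and width $K\theta+\Delta$. Lemma 4(b) and (3) give $\beta(D)\ge K$. ∎

Without an EPS, every token costs a configuration. We must therefore build the fine pipe $\Psi$ recursively as well.

**Theorem 4.** *Let $r_p=0$. There is an absolute constant $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to distinguish $\beta(D)\le k$ from $\beta(D)\ge ck^2/\log^3k$. This holds for balanced integer matrices with $\log\rho=O(\log^2k)$.*

*Proof.* Let $m\ge2$ be the largest integer with $12m2^m\le k$. Put
$$Q=2^m,\qquad n=\lceil Q/m\rceil,\qquad K=nQ/2,\qquad q=2Q,\qquad \Delta=0.$$
Then $Q=\Theta(k/\log k)$ and $K=\Omega(k^2/\log^3k)$.

Take an instance of $\mathrm{Transversal}(q)$. For $0\le j\le s\le m$, we construct a pipe $\Pi_{s,j}$ of width $2^jQ^s$. The pipe $\Pi_{s,0}$ is a single arc. For $j\ge1$, apply Lemma 5 with the following data:

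- $\Phi$ consists of two parallel copies of $\Pi_{s,j-1}$;
- $\Psi$ consists of $b=2^{j-s+1}Q$ parallel copies of $\Pi_{s-1,s-1}$;
- each of $M_1,\dots,M_n$ consists of two new tokens of weight $2^{j-1}Q^s$;
- each of $S_0,S_1$ consists of $b$ new tokens of weight $(2Q)^{s-1}$.

Here $b$ is an even integer, and all helper weights and both widths equal $2^jQ^s$.

Finally, add $n$ new tokens of weight $Q^{m+1}$. Let $D$ be the matrix obtained by Lemma 4 from $n$ parallel copies of $\Pi_{m,m}$. As before, the reduction is polynomial for fixed $k$. Since $n\le2Q/m$, the number of tokens is
$$n+\sum_{s=1}^m\sum_{j=1}^s\left(2n+2^{j-s+2}Q\right)\le n(m^2+m+1)+8Qm\le12Qm\le k.$$
Their total weight is at most $kQ^{m+1}$, so $\log\rho=O(\log^2k)$.

In a yes-instance, each helper splits into two halves of equal weight and avoids the helpers of all other pipes. By induction, $\Phi$ passes it. Likewise, $\Psi$ passes $S_0$ and $S_1$, with one token in each copy. Lemma 5(a) thus applies at every step. The final pipe passes the last $n$ tokens, and Lemma 4(a) gives $\beta(D)\le k$.

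In a no-instance, $\Pi_{s,j}$ has mesh $Q^s$. This is clear for $j=0$. For $j\ge1$, it follows by induction from Lemma 5(b) with $\theta'=Q^{s-1}$, because
$$\frac{2^jQ^s}{2Q}+\frac{KQ^{s-1}}{n}\le Q^s.$$
The final pipe has mesh $Q^m$ and width $nQ^{m+1}=2KQ^m$. Lemma 4(b) gives $\beta(D)\ge K$. ∎

### D. Coflow Completion Time

We now allow all schedules satisfying (1) and (2), including those that leave circuits idle.

**Theorem 5.**

*(a) For $r_p=0$, rational $D$ and rational $\delta>0$, a schedule with overhead $O\big((H^*)^2\log(2T^*/\delta)\big)$ can be found in polynomial time.*

*(b) For $r_p=0$ and every sufficiently large fixed $k$, it is NP-hard to distinguish $H^*\le k$ from $H^*\ge ck^2/\log^3k$.*

*(c) For fixed rational $r_p>0$ and every sufficiently large fixed $k$, it is NP-hard to distinguish $H^*\le k$ from $H^*\ge2^{k-3}/(1+r_p)$.*

*In (b) and (c), the delay is a small positive constant depending on $k$.*

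*Proof.* (a) Scale the instance so that $\delta=1$. Stuffing gives $T^*\le\rho+4N^2$, and an optimal schedule has $L\le H^*$ configurations. Rounding its durations up gives a schedule for $\lceil D\rceil$, the regularized matrix of [4], with integer total duration at most $T^*$.

Run Algorithm 1 on $\lceil D\rceil$ for every integer $R$ between $\rho(\lceil D\rceil)$ and $\rho+4N^2$, and keep the best result. By Theorem 1, its CCT is at most $T^*+O(L^2\log2T^*)$. Since $1\le L\le H^*$, the claim follows.

(b), (c) Use the instances constructed for Theorems 4 and 3, with $\delta=1/K^2$. In both cases, $\Delta=r_pT_0$. A yes-instance has $H^*\le k$.

Suppose a no-instance has a schedule with $T<T_0+K\delta/(1+r_p)$. By (1) and (2),
$$\rho\le\sum_lt_l+\rho(E)\le(1+r_p)T-L\delta<\rho+(K-L)\delta.$$
Thus $L<K$. Since $D$ is balanced, the nonnegative matrix $E+\sum_lt_lP_l-D$ has line sums below $K\delta$.

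Shorten every configuration by $K\delta$, and discard those with no duration left. At each entry, the service either falls by at least $K\delta$ or becomes zero. The new weighted sum is therefore at most $D$. Since $\rho(E)\le\Delta+K\delta$, its total duration is at least
$$\rho-\rho(E)-(K-1)K\delta\ge\rho-\Delta-1.$$
This contradicts Lemma 4(b). Hence $H^*\ge K/(1+r_p)$. ∎

## V. Conclusions

For a circuit switch alone, the number of configurations attainable at full bandwidth in polynomial time is quadratic in the optimum, up to logarithmic factors in the optimum and the integer port load, unless P = NP. In particular, this fixes the exponent for minimum BvN decomposition at 2 when $\rho\le2^k$. Adding a packet switch of any fixed positive rational rate makes the gap exponential. In that setting, the extra difficulty lies in choosing which traffic to leave to the packet switch.

Three questions remain. The first is to remove the logarithmic gaps for circuit switches. The second is to locate the hybrid threshold between $2^{k-3}$ and $k^{(k+3)/2}$. The third is to extend Theorem 2 to unequal port loads.
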